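\documentclass{article}
\usepackage{a4wide,amsfonts,amssymb,amsmath,times,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coroll}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\proba}{\mathrm{Pr}_{[m,n]}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{2-Sat functions of a given complexity:\\ enumeration and infinitely many phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which Boolean functions can a random 2-Sat expression with $m$ clauses on $n$ variables compute? We count the functions whose shortest expression has $m$ clauses, up to a factor $e^{o(m)}$, throughout the range $n\ll m\ll n^2$. There are infinitely many phases. For fixed $r\ge2$ and $n^{1+1/r}\ll m\ll n^{1+1/(r-1)}$, the number is $\binom{(1-1/r)n^2}{m}e^{o(m)}$. In every critical window between two phases, we give the exponential rate by a variational formula. When $m$ is a fixed power of $n$ away from both ends of phase~$r$, we prove that in almost all of these functions the literals, ordered by implication, form exactly $r$ layers of asymptotically equal size. We obtain the corresponding enumeration for partial orders with $m$ cover relations.

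\bigskip
{\bf Keywords: 2-Sat expressions, probability and complexity of Boolean functions, partial orders, phase transitions, asymptotics.}
\end{abstract}

\section{Introduction}

A random Boolean expression computes a random Boolean function. The study of satisfiability keeps one number from the law of this function, the probability of \textsc{False}. De Panafieu, Gardy, Gittenberger and Kuba~\cite{PGGK} proposed to study the whole law, as is done in quantitative logic, and did so for 2-Xor expressions. There a satisfiable function is a signed partition of the variables, so the functions attainable with $m$ clauses are easy to list and to count. They cautioned that most other classical problems might not admit such a treatment. We take up 2-Sat, and the first question that the law raises: how many functions have positive probability, and what do they look like? This amounts to sorting the 2-Sat functions by their \emph{complexity}, the least number of clauses needed to write them.

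Satisfiable 2-Sat \emph{formulas} were enumerated by Dovgal, de Panafieu and Ravelomanana~\cite{DPR}. For \emph{functions}, Bollob\'as, Brightwell and Leader~\cite{BBL} showed that the total number is $2^{(1+o(1))n^2/2}$. Allen~\cite{Allen} proved their conjecture that almost all are unate, that is, monotone after negating some variables; see also~\cite{IK}, and~\cite{DMZ,BDLMZ} for longer clauses. These theorems describe functions of complexity about $n^2/4$. A related line of work begins with the theorem of Kleitman and Rothschild~\cite{KR} that almost all partial orders have three layers. Following Dhar~\cite{Dhar}, Pr\"omel, Steger and Taraz~\cite{PST} found infinitely many phases for orders with a given density of \emph{comparable} pairs. Complexity corresponds instead to the number of \emph{cover} relations.

We determine the number of 2-Sat functions of complexity $m$, up to a factor $e^{o(m)}$, whenever $n\ll m\ll n^2$, and likewise the number of partial orders with $m$ cover relations (Theorem~\ref{th:count}). The answer changes at each of the scales $n^{3/2},n^{4/3},n^{5/4},\dots$ Between two scales it is explicit, and at each scale it is given by a variational formula. For $m$ a fixed power of $n$ away from these scales and from $n$ and $n^2$, we also find the exact height of a typical function (Theorem~\ref{th:structure}). Unate functions turn out to be the first of an infinite sequence of layered families, each typical in its own range. We know of no earlier result on the later phases or on the windows between them.

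The closest model for such results is the evolution of triangle-free graphs, which has a single critical scale~\cite{Luczak,OPT,JPP}; see~\cite{BMSW} for larger cliques. From those works we take the plan of finding an approximate structure first and removing the defects afterwards. Inside the critical window for triangles, the rate was obtained in~\cite{JPPS} for part of the parameter range. Our formula holds throughout each window, because a 2-Sat function can be built one variable at a time, each step being the choice of an independent set in a graph that is already known.

Section~\ref{sec:model} relates functions to partial orders. Section~\ref{sec:count} contains the enumeration, Section~\ref{sec:structure} describes the typical functions, and Section~\ref{sec:discussion} lists what we leave open.

\section{2-Sat Functions and their Relation to Partial Orders}\label{sec:model}

\subsection{Expressions, Probabilities and Complexity}

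\begin{definition}
A \emph{clause} is a disjunction of two literals on distinct variables among $x_1,\dots,x_n$; there are $N=4\binom n2$ clauses. An \emph{expression} is a sequence of clauses and a \emph{formula} is a set of clauses; either computes the conjunction of its clauses. We write $\proba(f)$ for the proportion of the $N^m$ expressions of length $m$ that compute $f$. The \emph{complexity} $L(f)$ is the least size of a formula computing $f$, and $S_{m,n}$ is the number of functions of complexity $m$.
\end{definition}

For $m\ge1$ we have $\proba(f)>0$ exactly when $1\le L(f)\le m$. Throughout, $V$ is the set of literals and
\[
M=|V|=2n,\qquad d=m/n,\qquad p=d/M\sim m/N .
\]

We view a formula as a digraph on $V$, in which the clause $\bar u\vee v$ gives the two arcs $u\to v$ and $\bar v\to\bar u$. If this digraph is acyclic, it has a \emph{symmetric order}: after renaming and negating variables, all arcs go upwards in
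\begin{equation}\label{eq:order}
\bar x_n<\dots<\bar x_1<x_1<\dots<x_n .
\end{equation}
Indeed, the negation of a sink is a source; place them at the two ends and continue. Such a formula is satisfied by making the upper half true.

\subsection{Functions as Diagrams}

\begin{definition}
A formula is a \emph{diagram} if its digraph has no directed cycle, no directed path from a literal to its negation (a \emph{twist}), and no arc $u\to v$ together with a longer directed path from $u$ to $v$ (a \emph{shortcut}). An \emph{obstruction} of size $j\ge2$ is a directed cycle, twist or shortcut consisting of $j$ clauses arranged in a cycle on $j$ distinct variables.
\end{definition}

A formula is a diagram if and only if it contains no obstruction. To see this, note that a shortest directed walk of positive length between two literals of the same variable is an obstruction. If there is no such walk, every shortcut is an obstruction. The diagrams that use only clauses $\bar x_i\vee x_j$ are the Hasse diagrams of the partial orders on $n$ labelled points. We write $P_{m,n}$ for the number of those with $m$ clauses.

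Let $f$ be satisfiable. A variable is \emph{forced} if it has the same value in all solutions. The unforced variables fall into \emph{blocks} of variables that are always equal or always opposite. Following~\cite{BBL}, call $f$ \emph{elementary} if it has no forced variable and all blocks are singletons. Implication is then a partial order on $V$. The correspondence in the next statement also goes back to~\cite{BBL}.

\begin{proposition}\label{prop:diagram}
Elementary functions of complexity $m$ are in bijection with diagrams with $m$ clauses. If $f$ is elementary and implies $I(f)$ clauses, then for every $m$
\[
\proba(f)=\frac{m!}{N^m}\,[z^m]\,(e^z-1)^{L(f)}e^{(I(f)-L(f))z}.
\]
\end{proposition}

\begin{proof}
Let $F$ be a satisfiable formula. Suppose that the literals reachable from $u$ or $\bar v$ include no complementary pair. Making them true in any solution gives a solution with $u$ true and $v$ false. It follows that $u$ is always false exactly when there is a path from $u$ to $\bar u$. It also follows that, on unforced variables, $u$ implies $v$ exactly when there is a path from $u$ to $v$.

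Hence a diagram computes an elementary function. Moreover, a formula computes a given elementary function if and only if it contains all cover relations of the implication order and only implied clauses. The cover relations form a diagram, and both assertions follow.
\end{proof}

For a general satisfiable $f$, take the first variable of each block as its representative. The projection of $f$ on the representatives is elementary. Its diagram, regarded as a formula on all $n$ variables, is the \emph{core} of $f$. Let $\iota(G)$ be the number of \emph{isolated} variables of $G$, those in no clause.

\begin{proposition}\label{prop:core}
If $f$ has core $G$ and $j$ unforced variables that are not representatives, then $|G|+j\le L(f)\le|G|+2n$. At most $(3n)^{\iota(G)}$ functions have core $G$, and at most $4^n(2n)^j$ of them have a given value of $j$.
\end{proposition}

\begin{proof}
In a formula for $f$, substitute the forced values and the representatives. The clauses joining different blocks become a formula for the projection, and the others become trivially true. So at least $|G|$ clauses join different blocks. Equivalent literals lie on a common closed walk, so the clauses inside a block connect it, and there are at least $j$ such clauses. Conversely, two clauses suffice to force a variable or to tie it to its representative. Finally, $f$ is recovered from $G$ by saying, for each isolated variable, whether it is a representative, is forced to a given value, or equals a given literal.
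\end{proof}

\subsection{Phases and Windows}

From now on $d\to\infty$ and $d=o(n)$. Every such sequence has a subsequence in one of the following ranges.
\begin{itemize}
\item \emph{Phase $r$}, for a fixed $r\ge2$: $d^r/n\to\infty$ and $d^{r-1}/n\to0$.
\item \emph{Window $r$}, for a fixed $r\ge3$: $d^{r-1}/M\to\tau\in(0,\infty)$. It separates phase $r$ from phase $r-1$.
\item The \emph{nearly linear range}: $d=n^{o(1)}$.
\end{itemize}
A random formula has on average $\Theta(d^j)$ obstructions of size $j$. In phase $r$ this is $o(m)$ for $j\le r$ and much larger than $m$ for $j>r$. In window $r$ it is of order $m$ for $j=r$.

\section{The Number of Functions}\label{sec:count}

\subsection{Patterns and the Variational Formula}

Consider a digraph on a finite set $\Omega$ with a fixed-point-free involution $x\mapsto\bar x$, such that $x\to y$ if and only if $\bar y\to\bar x$. Call it \emph{$r$-admissible} if it is acyclic and has no twist or shortcut with more than $r$ arcs in total. Its underlying graph then has no clique on $r+1$ vertices, since an acyclic tournament has a Hamilton path whose ends are adjacent.

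\begin{definition}
An \emph{$r$-pattern} consists of an $r$-admissible digraph, a probability measure on $\Omega$ invariant under the involution, and a function $W\ge0$ on $\Omega^2$, supported on the arcs, with $W(x,y)=W(\bar y,\bar x)$ and $\E W=1$. Put $W^{(1)}=W$ and $W^{(j+1)}(x,y)=\E_z\,W^{(j)}(x,z)W(z,y)$. Define
\[
c_r(W)=\E_{x,y}\,W(x,y)W^{(r-1)}(x,y)+\E_x\,W^{(r)}(\bar x,x),\qquad
\Phi_r(\tau)=\sup\big(-\E\,W\log W-\tau\,c_r(W)\big),
\]
the supremum being over all $r$-patterns. Define $\Phi_r^+$ in the same way, using only patterns in which $\Omega$ is the disjoint union of a set and its negation, with no arc between the two.
\end{definition}

\begin{theorem}\label{th:count}
Let $n\ll m\ll n^2$. Then $S_{m,n}=\binom Nm e^{m\varphi+o(m)}$ and $P_{m,n}=\binom Nm e^{m\varphi^++o(m)}$, with the following values.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cc}
 & \varphi & \varphi^+\\ \hline
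\text{phase } r & \log\frac{r-1}{2r} & \log\frac{r-1}{4r}\\
\text{window } r \text{ with parameter } \tau & \Phi_r(\tau) & \Phi_r^+(\tau)\\
\text{nearly linear range} & \log\frac12 & \log\frac14
\end{array}
\]
The estimate for $S_{m,n}$ also holds for the number of diagrams with $m$ clauses.
\end{theorem}

For $r\ge3$, the functions $\Phi_r$ and $\Phi_r^+$ are convex and lie between $\log\frac18$ and $0$; the lower bound comes from a pattern with two layers. In particular they are continuous on $(0,\infty)$.

The \emph{mass} of a family of formulas is $\|\F\|=\sum_{G\in\F}1/\binom N{|G|}$. The mass of the diagrams with $m$ clauses is non-increasing in $m$, since subsets of diagrams are diagrams. Union bounds for a random set of $m$ clauses give two further rules, for $\eps<1/2$.
\begin{itemize}
\item[(M1)] If every member of $\F$ has $m$ clauses and contains a member of $\F'$ with at least $(1-\eps)m$ clauses, then $\|\F\|\le(e/\eps)^{\eps m}\|\F'\|$.
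\item[(M2)] The formulas with $m$ clauses, at least $\eps m$ of which lie in a given set of $\gamma N$ clauses, have mass at most $2^m\gamma^{\eps m}$.
\end{itemize}
A family of mass $O(10^{-m})$ is called \emph{negligible}.

\subsection{Approximate Structure}

We use the container theorem~\cite[Theorem~2.2]{BMS} (see also~\cite{ST}) in the following form.

\begin{fact}\label{fact:cont}
For all $j,c,\delta$ there is $C$ with the following property. Let $H$ be a nonempty $j$-uniform hypergraph and $0<q<1$. Suppose that every $i$ vertices lie in at most $cq^{i-1}e(H)/v(H)$ edges, for $1\le i\le j$. Then every independent set $I$ has a subset $S$ with $|S|\le Cq\,v(H)$ such that $I\setminus S$ lies in a set that depends only on $S$ and spans at most $\delta e(H)$ edges.
\end{fact}

A \emph{frame} is a partition of $V$ into classes, paired by negation, together with an $r$-admissible digraph on the classes that has no arc from a class to its negation. The clauses of the frame are those whose arcs follow this digraph.

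\begin{lemma}\label{lem:frame}
Assume $d^r/n\to\infty$ and fix $\eps>0$. Outside a negligible family, every diagram with $m$ clauses has all but $\eps m$ of them in a frame with $O(1)$ classes. For Hasse diagrams, the frame can be taken to separate positive from negative literals, with no arc between them.
\end{lemma}

\begin{proof}
Choose constants $\gamma$, $1/K$ and $\delta$, each small in terms of $\eps$ and the previous ones. For $r<j\le2K$, the obstructions of size $j$ form a hypergraph on the clauses, with $\Theta(n^j)$ edges. Any $i<j$ clauses lie in $O(n^{j-i-1})$ of them, so Fact~\ref{fact:cont} applies with $q=n^{-1+1/r}$. Intersect the resulting sets. For a diagram $G$, we obtain a bounded number of subsets of $G$, of total size $O(n^{1+1/r})=o(m)$. They determine a set $C$ that contains the rest of $G$ and has at most $\delta n^j$ obstructions of each such size $j$.

Fix also a symmetric order of $G$; there are $2^nn!=e^{o(m)}$ choices. For a Hasse diagram, put the positive literals on top and keep only the implications in $C$. In the notation~\eqref{eq:order}, the clauses of $C$ that go upwards form two graphs on the variables, according to whether they read $x_i\vee x_j$ or $\bar x_i\vee x_j$ with $i<j$.

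Cut the variables into $K$ equal intervals, and apply Szemer\'edi's regularity lemma~\cite{KS} to both graphs, refining the intervals. Discard the pairs of parts that are irregular, sparse or inside one interval. This loses at most $\gamma N$ clauses. The remaining pairs define an acyclic digraph on the parts and their negations, whose paths have fewer than $2K$ arcs. By the counting lemma, a twist or shortcut with $j>r$ arcs in this digraph would give more than $\delta n^j$ obstructions in $C$. So we have a frame.

A random set of $m$ clauses contains $s$ given clauses with probability at most $(m/N)^s$. Summed over the possible small subsets, this gives $e^{o(m)}$. As in (M2), the diagrams with more than $\eps m$ clauses outside their frame therefore have mass at most $e^{o(m)}2^m(2\gamma)^{\eps m/2}$.
\end{proof}

\subsection{The Upper Bound in a Window}

The next lemma counts independent sets of size $O(d)$ in a graph of density $O(1/d)$. It follows the set of available vertices, as in~\cite{KW}, but with a weight that compensates for its decrease.

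\begin{lemma}\label{lem:indep}
For all $C,\eps>0$ there is $\delta>0$ such that the following holds for large $d$. Let $\Gamma$ be the adjacency matrix of a graph on a set $U$ with $|U|\le M$. Let $h:U\to[0,C]$, and let $\nu:U^2\to[0,C/d]$ be symmetric, with $\sum_{S\times T}(\nu-\Gamma)\le\delta M^2/d$ for all $S,T\subseteq U$. Then
\[
\sum_{\substack{X\text{ independent}\\|X|\le Cd}}\ \prod_{w\in X}ph(w)\prod_{\{w,w'\}\subseteq X}e^{\nu(w,w')}\le\exp\Big(p\sum_{w\in U}h(w)+\eps d\Big).
\]
\end{lemma}

\begin{proof}
For a sequence $w_1,w_2,\dots$ of at most $Cd$ elements of $U$, put
\[
h_t(u)=h(u)\prod_{i\le t}(1-\Gamma(u,w_i))e^{\nu(u,w_i)},\qquad\Psi_t=\frac1M\sum_uh_t(u).
\]
Then $h_t\le C_1=Ce^{C^2}$, and the left side is at most
\[
\sum_{s\le Cd}\frac{d^s}{s!}\sum_{w_1,\dots,w_s}\prod_{t=1}^s\frac{h_{t-1}(w_t)}M .
\]
We have
\[
\Psi_t-\Psi_{t-1}\le\frac1M\sum_uh_{t-1}(u)\,(\nu-\Gamma)(u,w_t)+O(d^{-2}),
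\]
and this is always at most $O(1/d)$. Fix $\kappa>0$ and call step $t$ exceptional if $\Psi_t-\Psi_{t-1}>\kappa/d$. The function $h_{t-1}/C_1$ is an average of indicator functions. So, by the hypothesis, at most $2C_1\delta M/\kappa$ choices of $w_t$ are exceptional.

Along a sequence with at most $\kappa d$ exceptional steps, $\Psi_t\le\Psi_0+O(\kappa)$ throughout. Summing over $w_s,\dots,w_1$ in turn, these sequences contribute at most $\exp(d\Psi_0+O(\kappa d))$. The other sequences contribute at most $e^{2C_1d}(2C_1\delta/\kappa)^{\kappa d}$. Choose $\kappa$ small, and then $\delta$.
\end{proof}

\begin{proposition}\label{prop:upper}
In window $r$, the diagrams with $m$ clauses have mass at most $e^{m\Phi_r(\tau)+o(m)}$. The same holds for Hasse diagrams with $\Phi_r^+$.
\end{proposition}

\begin{proof}
Choose $\eps$, then a large $K$, then a small $\delta$. The constants in $O(\delta)$ terms do not depend on $\delta$. By Lemma~\ref{lem:frame} and (M1), we may consider diagrams inside a frame, with between $(1-\eps)m$ and $m$ clauses. Let $A$ be the adjacency matrix of such a diagram.

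\paragraph{Regularisation.}
Take a partition of $V$ that refines the frame and is stable under negation. Let $W_0$ be the average of $A/p$ on each cell $X\times Y$. The \emph{discrepancy} of the cell is the maximum of $|\sum_{S\times T}(A-pW_0)|$ over $S\subseteq X$ and $T\subseteq Y$. We claim that, for some partition with boundedly many classes, the cells with $W_0\le K$ have total discrepancy at most $\delta pM^2$.

This is Scott's argument~\cite{Scott}. Let $\psi(t)=t^2$ for $t\le2K$ and $\psi(t)=4K(t-K)$ beyond, so that $\psi$ is convex and $\E\psi(W_0)\le4K$. For $x\le K$,
\[
\psi(y)-\psi(x)-\psi'(x)(y-x)\ge\min\{(y-x)^2,K|y-x|\}.
\]
If the total discrepancy is too large, refining by all maximising sets and their negations thus raises $\E\psi(W_0)$ by at least $\delta^2/4$. The claim follows.

Put $W=W_0$ where $1/K\le W_0\le K$, put $W=0$ elsewhere, and delete the clauses where $W=0$. The sparse cells hold at most $m/K$ clauses. The dense cells cover at most $M^2/K$ pairs and can be chosen in $e^{O(n)}$ ways. By (M2) they hold at most $\eps m$ clauses, outside a negligible family. Hence $a=\E W$ lies in $[1-3\eps,1]$.

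Next delete the clauses that give an arc leaving a literal of out-degree more than $2Kd$. By the discrepancy bound there are $O(\delta m)$ of them. The remaining diagram $G$ has all in- and out-degrees at most $2Kd$, and total discrepancy $O(\delta m)$ with respect to $W$. There are $e^{O(n)}$ choices of $W$, so by (M1) it suffices to bound the mass of these $G$ for one $W$. From now on $A$ is the adjacency matrix of $G$.

Take a symmetric order~\eqref{eq:order} for the support of $W$ in which the classes are intervals. For $v\in\{x_1,\dots,x_n\}$, let $U_v$ be the set of literals of earlier variables, and let $N_v$ be the set of in-neighbours of $v$ in $U_v$. The sets $N_v$ encode each clause of $G$ once. As $U_v$ is an interval, the paths between its elements are determined by the earlier sets $N_{v'}$.

\paragraph{Few paths share both ends.}
Let $\Gamma_j(u,v)=\min\{A^j(u,v),1\}$ and $R_j=\sum_{u,v}(A^j-\Gamma_j)(u,v)$, so that $R_1=0$. For $2\le j\le r-2$ and $w\in U_v$, let $B_v(w)=\{u\in U_v:\Gamma_{j-1}(u,w)=1\}$. Using the symmetry $(u,v)\mapsto(\bar v,\bar u)$ and the absence of twists,
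\[
R_j\le4KdR_{j-1}+2Q_j,\qquad Q_j=\sum_v\Big(\sum_{w\in N_v}|B_v(w)|-\Big|\bigcup_{w\in N_v}B_v(w)\Big|\Big).
\]
List each $N_v$ in any order. An element $w$ contributes to $Q_j$ the size of the intersection of $B_v(w)$ with the union of the sets listed before it. This contribution is $O(d^{j-1})$, and its sum over all candidates $w\in U_v$ is $O(d^{2j-1})$. So it exceeds $d^{j-3/2}$ for only $O(d^{j+1/2})=O(M/\sqrt d)$ candidates, and these are determined by the earlier choices.

If $Q_j>\zeta Md^j$ for a fixed $\zeta>0$, then every listing uses $\Omega(m)$ such candidates. The number of these diagrams with $m'$ clauses is at most
\[
2^{m'}d^{-\Omega(m)}\sum_{\sum s_v=m'}\ \prod_v\frac{M^{s_v}}{s_v!}=2^{m'}d^{-\Omega(m)}\frac{(nM)^{m'}}{m'!}.
\]
Their mass is $d^{-\Omega(m)}$. We may therefore assume that $R_{r-2}\le\delta Md^{r-2}$.

\paragraph{Adding the variables one at a time.}
Let $\nu_0=(d^{r-2}/M)W^{(r-2)}$, which is the matrix power $(pW)^{r-2}$. Write $A^{r-2}-\nu_0$ as a telescoping sum of products $A^i(A-pW)(pW)^{r-3-i}$. The bounds on degrees, on discrepancy and on $R_{r-2}$ give
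\[
\Big|\sum_{S\times T}(\Gamma_{r-2}-\nu_0)\Big|=O(\delta Md^{r-2})=O(\delta M^2/d)\qquad\text{for all }S,T\subseteq V.
\]
Define the symmetric matrices
\begin{align*}
\Gamma(w,w')&=\Gamma_{r-2}(w,w')+\Gamma_{r-2}(w',w)+\Gamma_{r-2}(\bar w,w'),\\
\nu(w,w')&=\nu_0(w,w')+\nu_0(w',w)+\nu_0(\bar w,w').
\end{align*}
Two nonzero terms in the first line would give a directed cycle or a twist, so $\Gamma$ is the matrix of a graph. Each $N_v$ is independent in it. Indeed, either of the first two terms gives a shortcut ending at $v$, and the third gives a twist $\bar v\to\bar w\to\dots\to w'\to v$.

Give $G$ the weight
\[
\Pi(G)=\prod_v\Big(\prod_{w\in N_v}pW(w,v)\prod_{\{w,w'\}\subseteq N_v}e^{\nu(w,w')}\Big).
\]
Sum over $N_{x_n},\dots,N_{x_1}$ in turn, keeping only initial segments that extend to one of our diagrams. Lemma~\ref{lem:indep} applies at each step, with $U=U_v$ and $h=W(\cdot,v)$. It gives $\sum_G\Pi(G)\le e^{(a+\eps)m}$.

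\paragraph{Evaluating the weight.}
The discrepancy bound implies that the sum over all $v$, and all classes $X\subseteq U_v$, of $\big||N_v\cap X|-p|X|W(X,v)\big|$ is $O(\delta m)$. Both $W$ and $\nu$ are constant on cells, $\nu=O(1/d)$, and $|\log W|\le\log K$ on the arcs. Hence $|G|=(a+O(\delta))m$, and the sum of $\log W$ over the clauses of $G$ is $m(\E\,W\log W+O(\delta))$. For the same reasons, the sum of the exponents $\nu(w,w')$ in $\Pi(G)$ is, up to $O(\delta m+n)$,
\[
p^2\sum_v\sum_{w,w'\in U_v}W(w,v)W(w',v)\Big(\nu_0(w,w')+\frac12\nu_0(\bar w,w')\Big)=\frac{d^r}2\,c_r(W).
\]
The equality holds because the first term counts one shortcut from each mirror pair, and the second counts every twist with weight $1/2$.

Now $d^r/2\sim\tau m$ and $\binom N{|G|}\ge(e/p)^{|G|}e^{-o(m)}$. So the mass is at most
\[
\exp\big(m(-\E\,W\log W-\tau c_r(W)+2\eps)\big)\le\exp\big(m(a\Phi_r(\tau a^{r-1})-a\log a+2\eps)\big),
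\]
since $W/a$ is an $r$-pattern. For Hasse diagrams it is one of the patterns that define $\Phi_r^+$. Let $\eps\to0$.
\end{proof}

\subsection{The Lower Bound in a Window}

We use a random greedy construction, analysed by a branching process as in~\cite{Spencer}. The rates of proposal are raised over time so that the rates of acceptance stay constant.

\begin{proposition}\label{prop:lower}
In window $r$, the diagrams with $m$ clauses have mass at least $e^{m\Phi_r(\tau)-o(m)}$. The same holds for Hasse diagrams with $\Phi_r^+$.
\end{proposition}

\begin{proof}
Fix an $r$-pattern $W$. Partition $V$ according to its measure, compatibly with negation. For $\Phi_r^+$, send the positive literals to one half of $\Omega$. We use only clauses $e$ with $W(e)>0$, so all obstructions have size at most $r$. Put
\[
\beta(e)=\lim_{n\to\infty}\sum_{Z\ni e}\ \prod_{e'\in Z\setminus\{e\}}pW(e'),
\]
where $Z$ runs over the obstructions of size $r$. This depends only on the cell of $e$, and $\sum_epW(e)\beta(e)=rm\tau c_r(W)+o(m)$.

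Fix a large integer $J$. In round $j=0,\dots,J-1$, propose each clause independently with probability
\[
q_j(e)=pW(e)e^{b_j(e)}/J,\qquad\text{where } b_j(e)=(j/J)^{r-1}\beta(e).
\]
A clause is \emph{free} in round $j$ if it has not yet been accepted, and forms no obstruction of size $r$ with clauses accepted in earlier rounds. Accept all free proposals.

We claim that $e$ is free in round $j$ with probability $e^{-b_j(e)}+o(1)$. Explore the obstructions of size $r$ through $e$ whose other clauses are all proposed, then those through these clauses, and so on to depth $J$. An obstruction that shares one clause and no further variable with the explored part brings a factor $n^{r-2}p^{r-1}=\Theta(1)$. In any other attachment, the new clauses form paths of length at most $r-2$ between old variables, and the expected number of such attachments is $O(d^{r-2}/n)=o(1)$. By the method of moments, the exploration converges to a multitype Poisson branching process.

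In that process, by induction on the round, a clause $e'$ is accepted in round $i$ at rate $q_i(e')e^{-b_i(e')}=pW(e')/J$, independently in different branches. The number of obstructions that block $e$ in round $j$ is thus Poisson with mean $b_j(e)$. This proves the claim.

The explorations from two clauses with no common variable are asymptotically independent. So the number of free clauses is concentrated in each cell and round, and then so is the number of accepted clauses. An outcome $(G_0,\dots,G_{J-1})$ has probability
\[
\prod_j\ \prod_{e\in G_j}q_j(e)\prod_{e\notin G_j\text{ free}}(1-q_j(e)).
\]
For a typical outcome, the union $G$ has $m+o(m)$ clauses. As $J^{-1}\sum_j(j/J)^{r-1}\le1/r$, the probability of that outcome is at most
\[
(p/J)^{|G|}\exp\big(m(\E\,W\log W+\tau c_r(W)-1+o(1))\big).
\]
Each $G$ comes from at most $J^{|G|}$ outcomes. Hence any set of typical outcomes with probability at least $1/3$ yields a family of mass at least $\exp(-m(\E\,W\log W+\tau c_r(W)+o(1)))$.

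An obstruction left in $G$ has size less than $r$, or has two clauses from the same round. The expected number of these is $O(d^{r-1}+m/J)$, with a constant independent of $J$. So with probability at least $1/2$, deleting $O(m/J)$ clauses gives a diagram. Run the construction with $m$ enlarged by a factor $1+O(1/J)$, use (M1) and monotonicity, and let $J\to\infty$.
\end{proof}

\subsection{End of the Proof and Consequences for Probabilities}

\begin{proof}[Proof of Theorem~\ref{th:count}]
We first count diagrams. The windows are covered by Propositions~\ref{prop:upper} and~\ref{prop:lower}.

In phase $r$, Tur\'an's theorem shows that a frame has at most $(\frac{r-1}{2r}+o(1))N$ clauses. There are $e^{O(n)}$ frames with a bounded number of classes, so Lemma~\ref{lem:frame} and (M1) give the upper bound. For the lower bound, arrange $V$ in $r$ nearly equal layers whose order is reversed by negation. There are $(\frac{r-1}{2r}+o(1))N$ clauses going upwards, and their obstructions have size at most $r$. A random set of $(1+\eps)m$ of them contains $O(d^r)=o(m)$ obstructions on average. Delete one clause from each and apply (M1).

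In the nearly linear range, this lower bound holds for every $r$. For the upper bound, cut the variables into $K$ equal intervals of a symmetric order. Record the interval and the sign of each variable, in at most $(2K)^n=e^{o(m)}$ ways. This leaves at most $(\frac12+\frac1K)N$ possible clauses. For Hasse diagrams, both arguments apply to the positive literals alone and halve the constants.

Finally, Proposition~\ref{prop:core} shows that a function of complexity $m$ has a core with $i\in[m-2n,m-j]$ clauses. Such an $i$ lies in the same range as $m$, and
\[
4^n(2n)^j\binom Ni\le O(d)^n\binom Nm=e^{o(m)}\binom Nm .
\]
So $S_{m,n}$ satisfies the same estimate as the number of diagrams.
\end{proof}

\begin{coroll}\label{cor:proba}
In each range of Theorem~\ref{th:count}, the number of functions with $\proba(f)>0$ is $\binom Nm e^{m\varphi+o(m)}$. A random expression with $m$ clauses computes an elementary function of complexity $m$ with probability $e^{m\varphi+o(m)}$.
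\end{coroll}

\begin{proof}
We have $S_{i,n}\le\binom Ni$ and $m=o(N)$, so only complexities $i\sim m$ matter for the first assertion. For the second, each function concerned has probability $m!/N^m=e^{o(m)}/\binom Nm$, by Proposition~\ref{prop:diagram}.
\end{proof}

\begin{remark}
Letting $\tau$ vary slowly with $n$ in Theorem~\ref{th:count} shows that $\Phi_r(\tau)$ tends to $\log\frac{r-1}{2r}$ as $\tau\to0$, and to $\log\frac{r-2}{2(r-1)}$ as $\tau\to\infty$.
\end{remark}

\section{The Typical Functions}\label{sec:structure}

The \emph{layers} of a partial order are obtained by repeatedly removing all minimal elements. Their number is the size of a longest chain.

\begin{theorem}\label{th:structure}
Fix $r\ge2$ and $\theta>0$, and let $n^{1+1/r+\theta}\le m\le n^{1+1/(r-1)-\theta}$. Then all but a proportion $o(1)$ of the 2-Sat functions of complexity $m$ are elementary, and their implication order has exactly $r$ layers, each with $(2/r+o(1))n$ literals.
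\end{theorem}

For $r=2$ these functions are unate. We keep the hypotheses of the theorem throughout this section. They imply that $d\ge n^{2\theta}$, $d^r/n\ge n^{r\theta}$ and $d^{r-1}/n\le n^{-\theta}$.

\subsection{Two Competing Gradings}

A \emph{grading} of height $h\in\{r-1,r\}$ is a map $\ell:V\to\{0,\dots,h\}$ with $\ell(\bar v)=h-\ell(v)$. An arc $u\to v$, and its clause, is \emph{regular} if $1\le\ell(v)-\ell(u)\le r-1$. Otherwise it is a \emph{defect}. The \emph{colour} of $v$ is $\ell(v)$ modulo $r$. Two literals on distinct variables admit one regular arc if their colours differ, and none otherwise. So both heights attain the rate of Theorem~\ref{th:count}, and only a lower-order term will separate them.

\begin{lemma}\label{lem:stability}
Given frames with $(\frac{r-1}{2r}-o(1))N$ clauses, there are gradings for which only $o(N)$ of these clauses are defects.
\end{lemma}

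\begin{proof}
By the Erd\H os--Simonovits stability theorem~\cite{Sim}, the underlying graph on $V$ differs in $o(M^2)$ pairs from a complete balanced $r$-partite graph. By averaging, there is a clique $z_0\to\dots\to z_{r-1}$, with one vertex in each part, such that almost every literal is \emph{good}: adjacent to all $z_j$ outside its own part. Give $z_j$ level $j$.

Let $v$ be good and in the part of $z_i$. Among the other $z_j$, it must take the place of $z_i$, or come last with $i=0$, or come first with $i=r-1$. In any other case, inserting $v$ into the path gives a shortcut with $r+1$ arcs. Give $v$ level $\ell(v)=i$, $r$ or $-1$ accordingly. Its arcs to these $z_j$ are then regular.

Let $u,v$ be good, adjacent and in different parts. If $r\ge3$, substitute $u$ into the clique and repeat the argument for $v$. The level found is the same as before, because it is determined by the part of $v$ and the arc to a third clique vertex. So the arc between $u$ and $v$ is regular. If $r=2$, the same follows because the 4-cycle on $u,v,z_0,z_1$ must have two arcs in each direction.

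Levels $-1$ and $r$ lie in different parts and are not adjacent, so one of them has size $o(M)$. After a shift, and along a subsequence, the levels $0,\dots,r$ have sizes $(\alpha,1,\dots,1,1-\alpha)M/r+o(M)$.

The map $v\mapsto-\ell(\bar v)$ also makes almost all arcs regular. On an $r$-clique that is regular for both maps, they differ by a constant. Almost every pair from different parts lies in such a clique, so $\ell(v)+\ell(\bar v)$ has the same value for almost all $v$. The sizes are therefore symmetric, and $\alpha\in\{0,\frac12,1\}$. After a further shift if needed, changing the levels of $o(n)$ variables gives a grading.
\end{proof}

\begin{lemma}\label{lem:near}
There is $\xi=o(1)$ such that the core $G$ of almost every function of complexity $m$ has the following properties. First, $\iota(G)\le\xi n$. Second, some grading has at most $\xi m$ defects in $G$, has the fewest defects among gradings of its height, and is \emph{balanced}: each colour has $(1/r\pm\xi)M$ literals.
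\end{lemma}

\begin{proof}
It suffices to treat a fixed $\xi$. By Proposition~\ref{prop:core} and Theorem~\ref{th:count}, we may discard any family of cores of mass $(\frac{r-1}{2r}-\Omega(1))^m$. Choose $\eps_1,\gamma,c,\eps_2$, each small in terms of $\xi$ and the previous ones.

Apply Lemma~\ref{lem:frame} with $\eps_2$. By (M1), discard the cores whose frame has fewer than $(\frac{r-1}{2r}-c)N$ clauses. By Lemma~\ref{lem:stability}, every other frame has a grading with at most $\gamma N$ defects. By (M2), we may assume that $G$ uses at most $\eps_1m$ of them.

The best grading of the same height then has at most $2\eps_1m$ defects in $G$. If it is unbalanced, or if $\iota(G)>\xi n$, the regular clauses of $G$ lie in one of $e^{O(n)}$ sets of size $(\frac{r-1}{2r}-\Omega(\xi^2))N$. Discard these cores by (M1).
\end{proof}

\subsection{Diagrams without Defects}

Fix a balanced grading $\ell$, with $N_\ell$ regular clauses. Let $\lambda\sim m/N_\ell$ and $q=\lambda/(1+\lambda)=\Theta(p)$. Let $\PP_q$ keep each regular clause independently with probability $q$, and put
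\[
Z_\ell=\sum_{G\text{ regular diagram}}\lambda^{|G|}=(1+\lambda)^{N_\ell}\,\PP_q(\text{no obstruction}).
\]
Let $\PP_\ell$ be $\PP_q$ conditioned on having no obstruction. By the Harris inequality, it is stochastically dominated by $\PP_q$.

Regular obstructions have size at most $r$. For any set $F$ of boundedly many clauses,
\begin{equation}\label{eq:overlap}
\sum_{Z:\ Z\cap F\ne\emptyset,\ Z\not\subseteq F}q^{|Z\setminus F|}=O(d^{r-1}/n)=O(n^{-\theta}),
\end{equation}
where $Z$ runs over the regular obstructions. Indeed, if $Z\setminus F$ has $i\le r-1$ clauses, it has at most $i-1$ variables outside $F$.

We need Janson's inequality under $\PP_\ell$. The proof of Boppana and Spencer~\cite{BS} provides it.

\begin{lemma}\label{lem:janson}
Let $(F_i)$ be a family of regular diagrams of bounded size, and $\mu=\sum_iq^{|F_i|}$. Suppose that $\Lambda\ge1$ and that $\sum_{j\ne i,\,F_j\cap F_i\ne\emptyset}q^{|F_j\setminus F_i|}\le\Lambda$ for all $i$. Then, for large $n$, $\PP_\ell(\text{no }F_i\text{ is present})\le e^{-\mu/(16\Lambda)}$. The same holds when the variables are restricted to any subset.
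\end{lemma}

\begin{proof}
Take a subfamily. Under $\PP_q$, condition on the absence of all obstructions and of the members before $F_i$. The absences of sets disjoint from $F_i$ are independent of the presence of $F_i$. Given that presence, by Harris, they only make the other sets less likely. So, by~\eqref{eq:overlap}, $F_i$ is present with conditional probability at least
\[
q^{|F_i|}\Big(\frac12-\sum_jq^{|F_j\setminus F_i|}\Big),
\]
where $j$ runs over the earlier members that meet $F_i$. If each index is kept with probability $1/(4\Lambda)$, the expected sum of these bounds is at least $\mu/(16\Lambda)$. Use a subfamily that attains this value.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\ell$ be balanced of height $r-1$, and let $a_\ell$ be the number of regular diagrams with $m$ clauses. For some $\lambda\sim m/N_\ell$ we have $Z_\ell=O(\sqrt m)\,a_\ell\lambda^m$. In all but $o(a_\ell)$ of these diagrams, the layers are the levels of $\ell$.
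\end{lemma}

\begin{proof}
By domination and~\eqref{eq:overlap}, a given regular clause can be added to a sample of $\PP_\ell$ with probability $1-o(1)$. So $\E_\ell|G|\sim\lambda N_\ell$ whenever $\lambda=\Theta(p)$, and we can choose $\lambda\sim m/N_\ell$ with $\E_\ell|G|=m$.

We bound the variance by a disagreement argument, as in~\cite{vdB}. Let $G,G'$ be independent samples. Link two clauses of $G\cup G'$ if they lie in a common obstruction contained in $G\cup G'$. Exchanging $G$ and $G'$ on one component preserves their joint law. Hence $\E(|G|-|G'|)^2$ is at most the expected sum of the squared component sizes, and we may compute this sum under $\PP_{2q}$.

If the component of a clause has more than $rJ$ clauses, then $J$ obstructions can be attached to it in turn, each bringing a new clause. By~\eqref{eq:overlap} this has probability $O(n^{-\theta J})$. Taking $J\ge2/\theta$ gives $\operatorname{Var}|G|=O(m)$.

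Call a clause \emph{long} if it goes from level $0$ to level $r-1$. An obstruction contains at most one long clause. Given the other clauses, the number of long ones is therefore binomial, with success probability $q$ and, with high probability, $\Theta(n^2)$ trials. By Chebyshev's inequality, the conditional mean of $|G|$ is $m+O(\sqrt m)$ with probability at least $1/2$. The local limit theorem for the binomial law gives $\PP_\ell(|G|=m)=\Omega(m^{-1/2})$, which is the first assertion.

Apply Lemma~\ref{lem:janson} to single clauses. With probability $1-e^{-\Omega(d)}$, every literal of positive level has an in-neighbour one level below. This still holds with high probability given $|G|=m$, and it implies the second assertion.
\end{proof}

\subsection{Removing the Defects}

Let $\ell$ be balanced, of either height. A \emph{step} from $u$ to $v$ is the regular arc between them, when the colour of $v$ is that of $u$ plus one. It is \emph{forward} if the arc is $u\to v$, in which case $\ell(v)-\ell(u)=1$. It is \emph{backward} if the arc is $v\to u$, in which case $\ell(v)-\ell(u)=1-r$. A \emph{track} is a sequence of consecutive steps on distinct variables. Thus
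\begin{equation}\label{eq:track}
\text{a track of length $s$ from $u$ to $v$ has exactly $(s+\ell(u)-\ell(v))/r$ backward steps.}
\end{equation}
A cycle of length at least three with exactly one backward arc is a shortcut.

In the next two lemmas, $B$ is a set of $o(n)$ variables, and all clauses and tracks avoid $B$. We write $Z_{\ell,B}$ for the sum $Z_\ell$ restricted in this way.

\begin{lemma}\label{lem:low}
Let $\eta>0$ be a small constant. Consider the diagrams avoiding $B$ that have at least one defect, and at most $\eta d$ defects at each variable. Their total weight $\sum\lambda^{|G|}$ is at most $\exp(-n^{\theta/2})Z_{\ell,B}$.
\end{lemma}

\begin{proof}
Let $u\to v$ be a defect and $g=\ell(v)-\ell(u)$. By~\eqref{eq:track}, if $g=r$, it forms a shortcut with every track of length $r$ from $u$ to $v$. If $g\le0$, it forms a shortcut with every track of length $r-g$ from $v$ to $u$. So each defect forbids $\Theta(n^{s-1})$ tracks of some length $s\in[r,2r]$.

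Take $t$ defects with the same $s$, at most $\Delta$ at each variable, and apply Lemma~\ref{lem:janson} to their tracks. We have $\mu=\Theta(td^s/n)$. Fix one track. Only $O(1)$ members of the family coincide with it. The number of members that share $i$ given clauses with it, for $1\le i<s$, is
\begin{itemize}
\item $O(tn^{s-i-2})$ if these clauses contain neither end of the other track;
\item $O(\Delta n^{s-i-1})$ if they contain one end;
\item $O(n^{s-i-1})$ if they contain both ends, since they then span at least $i+2$ variables.
\end{itemize}
As $t\le\Delta n$, we may take $\Lambda=O(1+\Delta d^{s-1}/n)$. Passing to the most frequent $s$, any $t$ defects of maximum degree $\Delta$ are thus compatible with a random regular diagram with probability at most
\begin{equation}\label{eq:cost}
\exp\big(-ct\min\{n^\theta,d/\Delta\}\big),
\end{equation}
where $c>0$ depends only on $r$.

Now let $D$ be the whole set of defects. Repeatedly remove a largest star, meaning all remaining defects at one variable, as long as its size exceeds $dn^{-\theta}$. Let $D_*$ be what is left. Let $D_i$ be the union of the stars with size in $(2^{-i-1}d,2^{-i}d]$; its maximum degree is at most $2^{-i}d$. Apply~\eqref{eq:cost} to the best of these sets. Since $\sum_i2^{-i/2}$ converges, the probability of compatibility with $D$ is at most
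\[
\exp\Big(-c'n^\theta|D_*|-c'\sum_i2^{i/2}|D_i|\Big).
\]
With this factor included, the stars of size $k\le\eta d$ at a given variable have total weight at most
\[
\binom{2M}k\lambda^ke^{-c'k\sqrt{d/(2k)}}\le\Big(O(d/k)\,e^{-c'\sqrt{d/(2k)}}\Big)^k\le2^{-k}
\]
for small $\eta$. The stars have size more than $dn^{-\theta}\ge n^\theta$. The sum over all nonempty $D$ is therefore at most $(1+2^{1-n^\theta})^n(1+e^{-c'n^\theta})^N-1$.
\end{proof}

To treat variables with many defects, we need an expansion property. Put $\sigma=(M\log n)/d$. Call a set of regular clauses \emph{$\gamma$-expanding} if the following holds for $r-1\le s\le2r$. Whenever $S,T$ are monochromatic sets of at least $\gamma M$ literals outside $B$, with the colour of $T$ equal to that of $S$ plus $s$, some literal of $S$ has tracks of length $s$ to at least $\sigma$ literals of $T$.

\begin{lemma}\label{lem:expand}
For small fixed $\gamma>0$, the random formula $\PP_q$, restricted to the variables outside $B$, is $\gamma$-expanding with probability $1-e^{-\Omega(m)}$.
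\end{lemma}

\begin{proof}
There are $e^{O(n)}$ choices of $s,S,T$, so fix one. Choose sets $L_0\subseteq S$, $L_1,\dots,L_{s-1}$, $L_s\subseteq T$ of consecutive colours, on distinct variables outside $B$, each of size $g=\lfloor\gamma M/4\rfloor$. Let $\omega=\lceil\sigma^{1/s}\rceil$. Then $\omega\to\infty$, $\omega\le dn^{-\theta}$ and $\omega^s=o(g)$.

We show by induction that $L_i$ contains $\lceil g/(4\omega^i)\rceil$ disjoint sets of size $\omega^i$, each reached from a single literal of $L_0$. The case $i=s$ is what we need. Given the sets in $L_i$, let each in turn try to claim $\omega^{i+1}$ unclaimed literals of $L_{i+1}$ that it reaches in one step. Stop when enough sets have succeeded. At least $g/2$ literals are always unclaimed, so a try fails with conditional probability at most
\[
M^{\omega^{i+1}}(1-q)^{\omega^ig/4}=e^{-\Omega(\omega^id)}.
\]
If we never stop, at least half of the tries fail. This has probability at most $2^Me^{-\Omega(gd)}=e^{-\Omega(m)}$.
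\end{proof}

\begin{proposition}\label{prop:defects}
Let $\mathcal B_\ell$ be the family of diagrams that satisfy the conclusions of Lemma~\ref{lem:near} with the grading $\ell$, and have a defect or an isolated variable. For $\lambda\sim m/N_\ell$,
\[
\sum_{G\in\mathcal B_\ell}\lambda^{|G|}(3n)^{\iota(G)}\le\exp(-n^{\theta/3})\,Z_\ell .
\]
\end{proposition}

\begin{proof}
Take $\eta$ from Lemma~\ref{lem:low}, and then a small $\gamma$. Call a variable \emph{big} if it lies in more than $\eta d$ defects. Let $B$ be the set of big or isolated variables, so that $|B|=o(n)$. There are $\Omega(n|B|)$ regular clauses meeting $B$. Under $\PP_q$, the expected number of obstructions meeting $B$ is $O(|B|d^r/n)=o(d|B|)$. By Harris,
\begin{equation}\label{eq:gain}
Z_{\ell,B}\le e^{-\Omega(d|B|)}Z_\ell ,
\end{equation}
and in the same way $Z_\ell=(1+\lambda)^{N_\ell}e^{-o(m)}$.

Let $G'$ be the set of regular clauses of $G$ that avoid $B$. The choices of $B$, of the defects and of the clauses meeting $B$ have total weight $e^{o(m)}$, even with the factor $(3n)^{\iota(G)}$. By Lemma~\ref{lem:expand}, the diagrams for which $G'$ is not $\gamma$-expanding contribute $e^{-\Omega(m)}Z_\ell$. Now fix $B$ and an expanding $G'$. We show that the clauses meeting $B$ have total weight at most $e^{o(d|B|)}$.

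Let $z$ be a big variable with at most $\eta d/2$ clauses inside $B$. Give an arc $z\to w$ the \emph{position} $\ell(w)$, and an arc $w\to z$ the position $\ell(w)+r$. If $z$ had level $j$, its regular arcs would be those with position in $[j+1,j+r-1]$. Let $t=\lfloor\eta d/(8r+4)\rfloor$. Call a position \emph{heavy} if at least $2t$ arcs between $z$ and literals outside $B$ have it.

Since $\ell$ minimises the number of defects, each of the intervals with $0\le j\le h$ misses some heavy position. So one of two cases occurs.
\begin{enumerate}
\item Two heavy positions differ by $s\ge r-1$. By~\eqref{eq:track}, a track of length $s$ from a neighbour in the lower position to a neighbour in the higher one would close a cycle through $z$ with exactly one backward arc.
\item Position $h+r$ or position $0$ is heavy. In the first case, let $w,w'$ be in-neighbours of $z$ of level $h$. A track of length $h$ from $\bar w$ to $w'$ would be a directed path, and would give a twist from $\bar z$ to $z$. The second case is the same with $\bar z$ in place of $z$.
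\end{enumerate}
Either way, $2t$ of the clauses at $z$ are described by monochromatic sets $\{u_1,\dots,u_t\}$ and $\{v_1,\dots,v_t\}$. Their colours differ by some $s\in[r-1,2r]$, and $G'$ has no track of length $s$ from any $u_i$ to any $v_j$.

We count such sequences. Let $T_i$ be the set of literals of the second colour, outside $B$, that are not reached from $u_1,\dots,u_i$. There are at most $\gamma^tM^{2t}$ sequences with $|T_t|<\gamma M$. For the others, expansion shows that fewer than $\gamma M$ choices of $u_i$ remove less than $\sigma$ literals from $T_{i-1}$. At most $M/\sigma\le t/2$ indices $i$ can remove $\sigma$ or more. So there are at most $2^{t+1}\gamma^{t/2}M^{2t}$ sequences in all. The clauses from $z$ to the outside of $B$ therefore have total weight at most
\[
O(1)\,(1+\lambda)^{2M}\frac{(\lambda M)^{2t}}{t!^2}\,2^{t+1}\gamma^{t/2}\le e^{O(d)}\gamma^{t/2}\le1,
\]
if $\gamma$ is small enough.

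Suppose that $k$ big variables have more than $\eta d/2$ clauses inside $B$. For each of them, the clauses to the outside have weight $e^{O(d)}$. There are at least $k\eta d/4$ clauses inside $B$. So, for any constant $y>1$, the clauses inside $B$ have total weight at most
\[
y^{-k\eta d/4}(1+y\lambda)^{2|B|^2}=y^{-k\eta d/4}e^{o(d|B|)}.
\]
A large $y$ absorbs the factor $e^{O(kd)}$. Sorting $B$ into its three kinds of variables, and including $(3n)^{\iota(G)}$, costs a further $e^{o(d|B|)}$. This proves the bound on the clauses meeting $B$.

By Lemma~\ref{lem:low}, the clauses avoiding $B$ have total weight at most $2Z_{\ell,B}$. By~\eqref{eq:gain}, the sum over all nonempty $B$ is $e^{-\Omega(d)}Z_\ell$. If $B$ is empty, then $G$ has a defect and Lemma~\ref{lem:low} applies directly.
\end{proof}

\subsection{Comparison of the Two Gradings}

\begin{proof}[Proof of Theorem~\ref{th:structure}]
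Assign to almost every function a grading, as in Lemma~\ref{lem:near}. Its core has at most $m$ clauses, and $\lambda<1$. By Propositions~\ref{prop:core} and~\ref{prop:defects}, at most $\exp(-n^{\theta/3})Z_\ell\lambda^{-m}$ of the functions assigned to $\ell$ have their core in $\mathcal B_\ell$. The others are elementary and have a regular diagram.

Consider height $r-1$, and choose $\lambda$ by Lemma~\ref{lem:local}. The cores in $\mathcal B_\ell$ account for $o(a_\ell)$ functions, uniformly in $\ell$. So do the regular diagrams whose layers are not the levels of $\ell$. Every other regular diagram determines $\ell$, so $\sum_\ell a_\ell\le(1+o(1))S_{m,n}$. Thus only $o(S_{m,n})$ functions of this height violate the conclusion.

It remains to exclude height $r$. Let $\ell_0$ have height $r-1$ and levels of size $M/r+O(1)$, and fix the value of $\lambda$ that Lemma~\ref{lem:local} gives for $\ell_0$. For a balanced $\ell$, let $\mu_\ell=O(d^r)$ be the expected number of obstructions under $\PP_q$. By~\eqref{eq:overlap} and the inequalities of Harris and Janson~\cite{BS},
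\[
Z_\ell=(1+\lambda)^{N_\ell}e^{-\mu_\ell+o(d^r)},
\]
and $N_\ell\le N_{\ell_0}+O(n)$.

Obstructions of size less than $r$ contribute $o(d^r)$ to $\mu_\ell$. For $r\ge3$, the shortcuts of size $r$ are the cycles of $r$ steps, and they contribute $(\frac12+o(1))(qM/r)^r$ for either height. For $r=2$ there are none. Twists of size $r$ are impossible at height $r-1$. At height $r$, all $r+1$ levels have linear size, and these twists contribute $\Omega(d^r)$. Hence $Z_\ell\le e^{-\Omega(d^r)}Z_{\ell_0}$ for every balanced $\ell$ of height $r$. As $d^r\gg n$, the number of functions assigned to height $r$ is at most
\[
2(r+1)^ne^{-\Omega(d^r)}Z_{\ell_0}\lambda^{-m}=o(a_{\ell_0})=o(S_{m,n}).\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

We have found the size of the support of $\proba$ for 2-Sat, up to a factor $e^{o(m)}$, for all $n\ll m\ll n^2$, and the height of a typical function well inside each phase. As the complexity decreases from $n^2$ towards $n$, the typical implication order gains one layer at each of infinitely many scales. Nothing of this kind can happen for 2-Xor, where every function has complexity $O(n)$.

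Several questions remain. We have not solved the variational problem that defines $\Phi_r$, so we do not know how the number of layers changes inside a window, or whether $\Phi_r$ is analytic. For partial orders we have proved only the enumeration. Twists play no role there, and we expect $r+1$ layers in phase $r$, the outer two of half size, as in~\cite{KR} for $r=2$. Finally, for longer clauses a function is no longer described by a partial order, and our method does not give the corresponding rates.

\end{document}
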